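# ADAPTIVE ESTIMATION OF THE CONDITIONAL DENSITY IN PRESENCE OF COVARIATE-DEPENDENT CENSORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\pi(x,y)$ be the conditional density of a lifetime $Y$ given $X=x$, and let $Y$ be right censored by a variable $C$ which is independent of $Y$ given $X$. We assume that $\pi\le M$ on $[0,\tau]$ and that $\mathbb P(C>\tau\mid X)\ge c>0$, with $M$ and $c$ known. We prove an oracle inequality in empirical $L^2$ norm for any design and any finite collection of finite-dimensional linear models. Its leading constant is $1$ when $C$ is independent of $(X,Y)$. When $\mathbb P(Y>\tau\mid X)\ge s>0$, it is at most $1+K(c)\eta^2(1+M\tau/s)$, where $\eta$ measures the dependence of $C$ on $X$. The estimator uses neither $\eta$ nor $s$. For $M\tau\ge4$, $c\le1/2$ and $s\le1/200$, no estimator can improve this order, and no finite leading constant is possible if dependence is allowed and $s=0$. In that case our inequality holds with a term linear in the bias, which is unavoidable, and a logarithmic factor in the variance term.

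**AMS subject classification.** 62N02, 62G07.

**Keywords.** Adaptive estimation. Aggregation. Censored data. Conditional density. Oracle inequality.

## 1. INTRODUCTION

Let $(X_i,Y_i,C_i)_{1\le i\le n}$ be i.i.d. triples made of a covariate, a lifetime and a censoring time. One observes
$$X_i,\qquad Z_i=Y_i\wedge C_i,\qquad \delta_i=\mathbf 1_{\{Y_i\le C_i\}},$$
and wants to recover the conditional density $\pi(x,\cdot)$ of $Y_i$ given $X_i=x$.

Brunel, Comte and Lacour (2007, Theorem 2) proved that a penalized least squares estimator $\hat\pi$ satisfies, on a compact set $A$,
$$\mathbb E\|\hat\pi-\pi\mathbf 1_A\|_n^2\le \max(5\|f_X\|_\infty,6)\inf_m\Big\{\inf_{t\in S_m}\|\pi\mathbf 1_A-t\|^2+C_1\frac{\dim S_m}{n}\Big\}+\frac{C_2}{n}.\tag{1}$$
They require $C$ to be independent of $(X,Y)$ and the design density $f_X$ to be bounded above and below. The models $S_m$ must be nested isotropic tensor products, of dimension at most $\sqrt n$, on which the sup norm is controlled by the $L^2$ norm.

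We remove these restrictions, and we determine how the best leading constant depends on the censoring. Write $d_m$ for the distance from $\pi$ to $S_m$ and $D_m$ for the dimension of $S_m$. Assume that $C$ and $Y$ are independent given $X$, that $\pi\le M$ on $[0,\tau]$, and that $\mathbb P(C>\tau\mid X)\ge c$, with $M,c$ known. We construct an estimator such that
$$\mathbb E\|\tilde\pi-\pi\|_n^2\le\min_m\Big\{d_m^2+K\eta^2\Big[d_m^2+M\min\Big(\frac{\tau d_m^2}{s},\sqrt\tau\,d_m\Big)\Big]+KM\frac{LD_m+\rho_m}{n}\Big\}.\tag{2}$$
Here $K$ depends only on $c$, the $\rho_m$ are the usual model weights, and $s\ge0$ is a lower bound on $\mathbb P(Y>\tau\mid X)$. The number $\eta\in[0,1]$ vanishes under independent censoring. The factor $L$ equals $1$ if $\eta=0$. For a fixed law, it is bounded in $n$ if $s>0$ and is $O(\log n)$ otherwise.

In the setting of (1), the leading constant thus becomes $1$. The second term of (2) is the price of covariate-dependent censoring. When $M\tau\ge4$, $c\le1/2$, and $s$ and the bias are small, we show that every estimator pays this price in the worst case, whatever the sample size.

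Without censoring, oracle inequalities and anisotropic rates have been obtained by Efromovich (2007), Akakpo and Lacour (2011) and Sart (2017), among others. Comte, Gaïffas and Guilloux (2011) allow covariate-dependent censoring, but they estimate the conditional hazard rate; see also Efromovich (2024). Their bias term is that of the hazard, and they need $f_X(x)\mathbb P(Z\ge y\mid X=x)$ to be bounded below. Doubly robust methods give oracle bounds whose remainder is a product of the errors of two preliminary estimators: see Sandqvist (2024) for censored outcomes, and Lan and Syrgkanis (2024) for an inequality with leading constant $1$ for treatment effects. No such error appears in (2), and the conditional law of $C$ is neither modelled nor estimated. To our knowledge, (2) and the matching lower bound on its second term are new.

The construction uses several known ideas.

- Comparing the points of a net two by two, after projecting them on bounded densities, follows Birgé (2006, 2014).
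- Our basic statistic is the doubly robust transformation of Robins and Rotnitzky (1992) and Rubin and van der Laan (2007), written with the operator of Ritov and Wellner (1988) and Efron and Johnstone (1990).
- Adaptation to $\eta$ uses a variant of the interval methods of Lepski (1990) and Goldenshluger and Nemirovski (1997).
- The last step is the $Q$-aggregation of Dai, Rigollet and Zhang (2012), recast as a symmetric game as in Dudík et al. (2015). See Bellec (2017) for $Q$-aggregation of densities and Mourtada et al. (2023) for its localized analysis.
- The lower bound uses the mixture device of Robins and Ritov (1997); see also Balakrishnan et al. (2023).

The new ingredient is an observable bound on the bias of the doubly robust statistic. It allows each of the two competing candidates, suitably shrunk, to serve as the preliminary estimator.

Section 2 gives the assumptions and Section 3 defines the estimator. Section 4 contains the results. Section 5 describes the example behind the lower bound, and the proofs are gathered in Section 6.

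## 2. MODEL AND ASSUMPTIONS

### 2.1. Model

The covariate $X$ has an arbitrary law on an arbitrary measurable space. The variables $Y$ and $C$ are positive and **independent given $X$**, and $Y$ has a conditional density $\pi(x,\cdot)$. We estimate it on $[0,\tau]$. Unmarked integrals are over this interval, and $\|\cdot\|$ is the norm of $L^2([0,\tau])$.

For a function $t(x,y)$, write $t_i=t(X_i,\cdot)$. For a space $S$ of such functions, set
$$\langle t,u\rangle_n=\frac1n\sum_{i=1}^n\int t_iu_i,\qquad \|t\|_n^2=\langle t,t\rangle_n,\qquad d^2(\pi,S)=\inf_{t\in S}\mathbb E\|\pi-t\|_n^2 .$$
For a subdensity $p$, put $\bar p(y)=1-\int_0^yp$, so that $\bar\pi(x,y)=\mathbb P(Y>y\mid X=x)$. Finally, $\bar G(x,y)=\mathbb P(C>y\mid X=x)$.

### 2.2. Assumptions on the variables

There are known constants $M>0$ and $c\in(0,1]$ such that:

**[A1]** $\pi(x,y)\le M$ for all $x$ and all $y\in[0,\tau]$.

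**[A2]** $\bar G(x,\tau)\ge c$ for all $x$.

The law of $C$ may have atoms. Let $\bar G_n$ be the Kaplan–Meier estimator for $C$ computed without the covariates, and let $\bar G_*$ be its population version:
$$\bar G_n(y)=\prod_{z\le y}\Big(1-\frac{\#\{i:Z_i=z,\delta_i=0\}}{\#\{i:Z_i\ge z\}}\Big),\qquad \bar G_*(y)=\prod_{[0,y]}(1-d\Lambda_*).$$
The second product is a product integral, $\Lambda_*(dz)=\mathbb P(Z\in dz,\delta=0)/\mathbb P(Z\ge z)$, and $0/0=0$. We measure the dependence of the censoring on the covariate by
$$\eta=\operatorname*{ess\,sup}_x\ \sup\big\{|\bar G(x,y)-\bar G_*(y)|:\ 0\le y\le\tau,\ \mathbb P(Y>y)>0\big\}.$$
One always has $\eta\le1$, and $\eta=0$ when $C$ is independent of $(X,Y)$. If the conditional hazard rates of $C$ differ from one another by at most $f(y)$, then $\eta\le\int f$, since the density of $\Lambda_*$ is a weighted average of these rates.

Throughout, $s\in[0,1]$ is any number such that $\bar\pi(X,\tau)\ge s$ almost surely. The value $s=0$ is always allowed.

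### 2.3. Assumptions on the models

**[M]** $(S_m)_{m\in\mathcal M_n}$ is a finite collection of linear spaces of measurable functions $t$ with $t(x,\cdot)\in L^2([0,\tau])$ for all $x$. The space $S_m$ has finite dimension $D_m\ge1$ and carries a weight $\rho_m\ge0$, with $\sum_me^{-\rho_m}\le1$.

### 2.4. Examples of models

The trigonometric, piecewise polynomial and wavelet collections of Brunel et al. (2007) contain one tensor product for each pair of marginal dimensions. They satisfy [M] with $\rho_m=2D_m$, whether they are isotropic or not.

For rates of convergence we use the following collection on $[0,1]\times[0,\tau]$.

**[P]** $S_m$ is the space of piecewise polynomials of degree at most $r$ in each variable on the regular $2^{m_1}\times2^{m_2}$ grid. Here $m_1,m_2\ge0$, $2^{m_1+m_2}\le n$ and $\rho_m=m_1+m_2+2$.

## 3. ESTIMATION PROCEDURE

We fix the following quantities, without trying to optimize the constants:
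$$\varepsilon=\frac{c^2}{16000},\qquad b=\frac{1800M}{c^5\varepsilon},\qquad \hat w=\frac1{\bar G_n\vee c}.$$

### 3.1. Definition of the candidates

Let $\mathcal P=\{p\in L^2([0,\tau]):0\le p\le M,\ \int p\le1\}$. The projection on this closed convex set is $\Pi h=M\wedge(h-h_0)_+$, where $h_0\ge0$ is the smallest constant making the integral at most $1$.

For each $m$, choose a maximal family $(e_l)$ in $S_m$ which is orthonormal for $\langle\cdot,\cdot\rangle_n$. Let $J$ be the smallest nonnegative integer with $4^J\ge M\tau n$. For $0\le j\le J$, consider the lattice points
$$h=2^{-j}\sqrt{b/n}\ \sum_lz_le_l,\qquad z_l\in\mathbb Z,\qquad \|h\|_n^2\le M.$$
Each gives a candidate $t$, defined by $t(x,\cdot)=\Pi h(x,\cdot)$, with penalty
$$\operatorname{pen}(t)=\|h-t\|_n^2+6b\,\frac{(j+1)D_m+\rho_m}{n}.$$
Candidates with different labels $(m,j,z)$ are treated as distinct. They form a finite set $\mathcal T$ which depends only on the covariates.

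### 3.2. Comparison of two candidates

Fix $t,u\in\mathcal T$ and let $g=t-u$. To compare their losses, we need to estimate $\theta=\langle g,\pi\rangle_n$.

We use several *pilots* $v$. One of them is $v=0$. For each level $k\ge0$ and each $p\in\{t,u\}$, another one is
$$v_i=\frac{p_i}{1+a_i},\qquad a_i=\frac{4^k\varepsilon^2\|g_i\|^2}{M}.\tag{3}$$
Given a pilot, define
$$\lambda_i=\frac{v_i}{\bar v_i},\qquad Q_if(y)=\frac{\int_y^\tau fv_i}{\bar v_i(y)},\qquad \varphi_i=|g_i|+Q_i|g_i|,\qquad \Phi_i(y)=Q_i|g_i|(y)+\int_0^y|g_i|\lambda_i .$$
With $N_i(y)=\delta_i\mathbf 1_{\{Z_i\le y\}}$, put
$$dN_i^v(y)=dN_i(y)-\mathbf 1_{\{Z_i\ge y\}}\lambda_i(y)\,dy,\qquad F_i=\delta_i|g_i(Z_i)|\mathbf 1_{\{Z_i\le\tau\}}+2\Phi_i(Z_i\wedge\tau).$$
Indices with $\|g_i\|=0$ contribute zero to all the statistics below. For the other indices, $\bar v_i(\tau)>0$.

The estimate of $\theta$ associated with $v$ is
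$$\hat\theta_v=\langle g,v\rangle_n+\frac1n\sum_i\int\hat w\,(g_i-Q_ig_i)\,dN_i^v .$$
Its bias and its variance are monitored by
$$V_{v,q}=\frac1n\sum_i\int\varphi_i\operatorname{sign}(q_i-\bar q_i\lambda_i)\,dN_i^v\quad(q\in\{t,u\}),\qquad W_v=\frac1{nM}\sum_iF_i^2,$$
where $\operatorname{sign}(0)=1$. To a pilot of level $k$ we attach the interval $I_v=[\hat\theta_v-r_v,\hat\theta_v+r_v]$, with
$$r_v=\frac{2^{-k}}{c^2}\big(|V_{v,t}|+|V_{v,u}|\big)+\varepsilon W_v+b_v,\qquad b_v=\frac{b\log(k+2)}n .$$

Start from $\hat\theta_0$, the estimate given by $v=0$. Project it successively on the intervals $I_v$, in decreasing order of level, down to $k=0$. The order within a level is arbitrary. The centres are bounded, by (8) and (10) below, and $b_v\to\infty$ with $k$. Hence all intervals of sufficiently high level contain $\hat\theta_0$, and the procedure is finite.

Call the result $\hat\theta(t,u)$. We run the procedure once for each unordered pair, and set $\hat\theta(u,t)=-\hat\theta(t,u)$ and $\hat\theta(t,t)=0$.

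### 3.3. Definition of the estimator

For probability vectors $\mu,\nu$ on $\mathcal T$, let
$$\Psi(\mu)=\frac12\Big\|\sum_t\mu_tt\Big\|_n^2+\sum_t\mu_t\Big(\frac12\|t\|_n^2+\operatorname{pen}(t)\Big),$$
$$\Gamma_n(\mu,\nu)=\Psi(\mu)-\Psi(\nu)-2\sum_{t,u}\mu_t\nu_u\hat\theta(t,u).$$
The estimator is
$$\tilde\pi=\sum_t\hat\mu_t\,t,\qquad \hat\mu\in\arg\min_\mu\max_\nu\Gamma_n(\mu,\nu),$$
all choices being made measurably. Its loss is controlled by the errors of the comparisons.

**Proposition 1.** *For every $u\in\mathcal T$,*
$$\|\tilde\pi-\pi\|_n^2\le\|u-\pi\|_n^2+\operatorname{pen}(u)+\max_{t\in\mathcal T}\Big\{2\hat\theta(t,u)-2\langle t-u,\pi\rangle_n-\frac12\|t-u\|_n^2-\operatorname{pen}(t)\Big\}.$$

### 3.4. Link with the least squares contrast

The starting value is $\hat\theta_0=n^{-1}\sum_i\delta_i\hat w(Z_i)g_i(Z_i)\mathbf 1_{\{Z_i\le\tau\}}$. Thus $\|t\|_n^2-\|u\|_n^2-2\hat\theta_0$ is the difference of the contrasts of Brunel et al. (2007) at $t$ and $u$, up to the truncation of the weights. The projections correct this difference only when the data contradict it.

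The set $\mathcal T$ is exponentially large in the dimensions. Unlike the least squares estimator, $\tilde\pi$ is therefore a theoretical procedure.

## 4. MAIN RESULTS

From now on, $K$ denotes a constant depending only on $c$, whose value may change from line to line. For $d\ge0$, let
$$\omega_s(d)=d^2+M\min\Big(\frac{\tau d^2}s,\sqrt\tau\,d\Big),\qquad\text{with}\quad \omega_0(d)=d^2+M\sqrt\tau\,d .$$
Set $L_0=1$ and, for $0<\gamma\le1$,
$$L_\gamma=\log\big(e+\gamma^2M\tau\min(1/s,n)\big)+\log\log(e/\gamma).$$

### 4.1. Oracle inequality

**Theorem 1.** *Consider the model of Section 2.1 under [A1], [A2] and [M]. For every $n\ge1$ and every $\gamma\in[\eta,1]$, the estimator of Section 3 satisfies*
$$\mathbb E\|\tilde\pi-\pi\|_n^2\le\min_{m\in\mathcal M_n}\Big\{d^2(\pi,S_m)+K\gamma^2\omega_s\big(d(\pi,S_m)\big)+KM\frac{L_\gamma D_m+\rho_m}n\Big\}.$$

The estimator does not depend on $\eta$, $\gamma$ or $s$. Taking $\gamma=\eta$ gives (2). In the setting of (1), we obtain the following.

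**Corollary 1.** *Suppose that $C$ is independent of $(X,Y)$ and that [A2] and [M] hold. Suppose that the functions in the models vanish outside $A=A_1\times A_2$, with $A_2\subset[0,\tau]$, and that $\pi\le M$ on $A$. Then*
$$\mathbb E\|\tilde\pi-\pi\mathbf 1_A\|_n^2\le\min_{m\in\mathcal M_n}\Big\{d^2(\pi\mathbf 1_A,S_m)+KM\frac{D_m+\rho_m}n\Big\}.$$

For the collections of (1), with $\rho_m=2D_m$, the variance term has the same order as in (1). Its constant involves $M$ and $c$, but not the design.

Theorem 1 also gives rates on the anisotropic Besov spaces $B^{\alpha}_{2,\infty}$, defined as in Brunel et al. (2007, Section 4.1).

**Corollary 2.** *Assume [A1] and [A2], and that either $\eta=0$ or $s>0$. Suppose that $X$ has a bounded density on $[0,1]$ and that $\pi\in B^{(\alpha_1,\alpha_2)}_{2,\infty}([0,1]\times[0,\tau])$, with $0<\alpha_1,\alpha_2<r+1$. With the collection [P],*
$$\mathbb E\|\tilde\pi-\pi\|_n^2=O\big(n^{-2\bar\alpha/(2\bar\alpha+2)}\big),\qquad 2/\bar\alpha=1/\alpha_1+1/\alpha_2 .$$

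Brunel et al. (2007) obtain this rate without censoring and for $\alpha_1,\alpha_2>1/2$. Here the censoring law needs no regularity in either variable.

### 4.2. Lower bound

Let $\mathcal L(\gamma,s)$ be the set of laws of Section 2.1 for which $X$ is uniform on $[0,1]$, [A1] and [A2] hold, $\eta\le\gamma$, and $\bar\pi(X,\tau)\ge s$ almost surely.

**Theorem 2.** *Let $M\tau\ge4$, $c\le1/2$, $0<\gamma\le1$, $0\le s\le1/200$ and $0<d\le\gamma/(200\sqrt\tau)$. There is a four-dimensional histogram space $S$ such that, for every $n$ and every estimator $\hat\pi$,*
$$\sup_{\mathcal L(\gamma,s):\ d(\pi,S)\le d}\Big\{\mathbb E\|\hat\pi-\pi\|_n^2-d^2(\pi,S)\Big\}\ge\frac{\gamma^2\omega_s(d)}{42000}.$$

In this range, and for fixed $c$, the second term of Theorem 1 therefore has the right order jointly in $\gamma$, $s$, $M$, $\tau$ and the bias.

To express this in terms of leading constants, let $C^*(\gamma,s)$ be the infimum of the numbers $C_0\ge1$ with the following property. For every finite-dimensional model $S$, some sequence of estimators satisfies
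$$\limsup_{n\to\infty}\ \sup_{\mathcal L(\gamma,s)}\big\{\mathbb E\|\hat\pi_n-\pi\|_n^2-C_0\,d^2(\pi,S)\big\}\le0 .$$

**Corollary 3.** *Let $M\tau\ge4$, $c\le1/2$ and $0<\gamma\le1$. For $0<s\le1/200$,*
$$1+\frac{\gamma^2M\tau}{42000\,s}\le C^*(\gamma,s)\le1+K\frac{\gamma^2M\tau}s .$$
*Moreover $C^*(\gamma,0)=\infty$, whereas $C^*(0,0)=1$.*

So, for general models, an inequality of the form (1) cannot be extended to covariate-dependent censoring under [A1] and [A2] alone, however weak the dependence.

**Remark 1.** We do not claim that the dependence of $K$ on $c$ is optimal, nor that the factor $L_\gamma$ is necessary.

## 5. EXAMPLE

This example explains why the probability of surviving beyond $\tau$ matters. Take the parameters of Theorem 2 and set
$$\sigma=\max(s,\sqrt\tau\,d)\le\frac1{200},\qquad a=d\sqrt{\tau/8}\le\frac\sigma2,\qquad \beta=\frac\gamma6,\qquad \vartheta=\frac{\beta a}{3\sigma}\le\frac1{36}.$$
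Let $H_0,H_1,H_2$ be the first three quarters of $[0,\tau]$. Let $H_3=[3\tau/4,\,3\tau/4+2\sigma/M]\subset[0,\tau]$ and $H_4=(\tau,2\tau)$.

We define three laws $P_+$, $P_-$ and $P_0$ for an independent pair $(Y,C)$. The variable $C$ takes the values $\tau/2$ and $2\tau$. The variable $Y$ is uniform on each $H_l$, with the following masses.

| | $H_0$ | $H_1$ | $H_2$ | $H_3$ | $H_4$ | $\mathbb P(C=2\tau)$ |
|---|---|---|---|---|---|---|
| $P_\xi$, $\xi=\pm1$ | $1-4\sigma$ | $\sigma+\xi a$ | $\sigma-\xi a$ | $\sigma$ | $\sigma$ | $\frac34(1+\xi\beta)$ |
| $P_0$ | $1-4\sigma$ | $\sigma$ | $\frac{\sigma-\beta a}{1-\vartheta}$ | $\frac{\sigma}{1-\vartheta}$ | $\frac{\sigma}{1-\vartheta}$ | $\frac34(1-\vartheta)$ |

The corresponding densities $\pi_+,\pi_-,\pi_0$ are at most $M$ on $[0,\tau]$. Under each law, $\mathbb P(Y>\tau)\ge s$ and $\mathbb P(C>\tau)\ge1/2$.

*The law of $(Z,\delta)$ is the same under $(P_++P_-)/2$ and under $P_0$.* Indeed, in both cases the uncensored observations are uniform on each $H_l$, with masses
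$$1-4\sigma,\quad\sigma,\quad\tfrac34(\sigma-\beta a),\quad\tfrac34\sigma,\quad\tfrac34\sigma,$$
and the remaining mass is censored at $\tau/2$.

Now $\psi=(\pi_+-\pi_-)/2$ is supported by $H_1\cup H_2$, and
$$\|\psi\|^2=\frac{8a^2}\tau=d^2,\qquad\int_{H_3}(\pi_0-\pi_\pm)^2\ge\Big(\frac{M\vartheta}2\Big)^2\frac{2\sigma}M=\frac{M\tau\beta^2d^2}{144\,\sigma}.\tag{4}$$
A heterogeneity of squared size $d^2$, correlated with the censoring, is thus indistinguishable from a later change of the density whose squared size is of order $\gamma^2M\tau d^2/\sigma$.

## 6. PROOFS

We write $\mathbb E_X$ and $\mathbb P_X$ for expectation and probability given $X_1,\dots,X_n$.

### 6.1. Proof of Proposition 1

The function $\Gamma_n$ is continuous, convex in $\mu$ and concave in $\nu$. By antisymmetry, $\Gamma_n(\nu,\nu)=0$. The minimax theorem then gives $\Gamma_n(\hat\mu,\nu)\le0$ for all $\nu$.

Move $\nu$ from $\hat\mu$ towards the point mass at $u$. Taking the derivative at the starting point, we get
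$$0\le\langle\tilde\pi,u-\tilde\pi\rangle_n+\frac12\|u\|_n^2+\operatorname{pen}(u)+\sum_t\hat\mu_t\Big(2\hat\theta(t,u)-\frac12\|t\|_n^2-\operatorname{pen}(t)\Big).$$
Add this to the identity
$$\|\tilde\pi-\pi\|_n^2-\|u-\pi\|_n^2=\|\tilde\pi\|_n^2-\|u\|_n^2-2\sum_t\hat\mu_t\langle t-u,\pi\rangle_n .$$
The quadratic terms on the right combine into $-\frac12\sum_t\hat\mu_t\|t-u\|_n^2$. Bounding the average over $t$ by the maximum ends the proof. ∎

### 6.2. Proof of Theorem 1

The main step is the following result, proved in Section 6.3.

**Proposition 2.** *There is a variable $\zeta\ge0$, with $\mathbb E\zeta\le KM/n$, such that the following holds. For all $t,u\in\mathcal T$, $p\in\{t,u\}$ and $\gamma\in[\eta,1]$, almost surely,*
$$|\hat\theta(t,u)-\langle t-u,\pi\rangle_n|\le\frac18\|t-u\|_n^2+K\gamma^2\omega_s(\|\pi-p\|_n)+\frac{KML_\gamma}n+\zeta+U(t,u),$$
*where $U(t,u)\ge0$ and $\mathbb E_X\exp(nU(t,u)/b)\le20$.*

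Fix $m$, and let $d_n=\inf_{h\in S_m}\|\pi-h\|_n$. Let $j\le J$ be the smallest nonnegative integer with $4^j\ge\gamma^2M\tau\min(1/s,n)$. Then $j+1\le KL_\gamma$.

The empirical projection of $\pi$ on $S_m$ has squared norm at most $\|\pi\|_n^2\le M$. Rounding its coordinates towards zero gives an admissible lattice point $h^*$ of level $j$. By Pythagoras' theorem,
$$\|h^*-\pi\|_n^2\le d_n^2+\chi^2,\qquad\chi^2=4^{-j}bD_m/n .$$
Let $u$ be the associated candidate. Since $\pi_i\in\mathcal P$ and $\mathcal P$ is convex,
$$\|u-\pi\|_n^2+\|h^*-u\|_n^2\le d_n^2+\chi^2 .$$

The function $\omega_s(d)$ is nondecreasing and concave in $d^2$, and vanishes at $0$. Hence $\omega_s(\|u-\pi\|_n)\le\omega_s(d_n)+\omega_s(\chi)$. If $1/s\le n$, the choice of $j$ gives $\gamma^2M\tau\chi^2/s\le bD_m/n$. Otherwise it gives $\gamma^2M\sqrt\tau\,\chi\le\sqrt{MbD_m}/n\le bD_m/n$. In both cases $\gamma^2\omega_s(\chi)\le2bD_m/n$.

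Propositions 1 and 2, with $p=u$, now yield
$$\|\tilde\pi-\pi\|_n^2\le d_n^2+K\gamma^2\omega_s(d_n)+KM\frac{L_\gamma D_m+\rho_m}n+2\zeta+\Xi,\tag{5}$$
where $\Xi=\max_t\{2U(t,u)-\frac14\|t-u\|_n^2-\operatorname{pen}(t)\}$.

It remains to bound $\Xi$. If $t$ comes from the lattice point $h$, then
$$\tfrac14\|t-u\|_n^2+\|h-t\|_n^2\ge\tfrac15\|h-u\|_n^2 .$$
Moreover, comparison with an integral gives, for every real $z_0$,
$$\sum_{z\in\mathbb Z}\exp\big(-4^{-j'}(z-z_0)^2/10\big)\le1+6\cdot2^{j'}\le7\cdot2^{j'} .$$
Project $u$ on each $S_{m'}$ and sum coordinate by coordinate. We obtain
$$\mathbb E_Xe^{n\Xi/(2b)}\le20\sum_{m'}e^{-3\rho_{m'}}\sum_{j'\ge0}\big(7\cdot2^{j'}e^{-3(j'+1)}\big)^{D_{m'}}\le20,$$
because the last bracket is at most $2^{-j'-1}$. By Jensen's inequality, $\mathbb E_X\Xi\le2b\log(20)/n$.

Finally $\mathbb Ed_n^2\le d^2(\pi,S_m)$, and by concavity $\mathbb E\omega_s(d_n)\le\omega_s(d(\pi,S_m))$. Taking expectations in (5) proves the theorem, since $L_\gamma D_m\ge1$. ∎

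### 6.3. Proof of Proposition 2

We use two lemmas, proved in Sections 6.4 and 6.5. Let $w=1/(\bar G_*\vee c)$ and
$$\kappa_i=\sup\{|\hat w(y)-w(y)|:\ 0\le y<Z_i,\ y\le\tau\}.$$

**Lemma 1.** $\mathbb E\kappa_i^2\le K/n$.

We take $\zeta=\frac M{2\varepsilon n}\sum_i\kappa_i^2$, which does not depend on the pair $(t,u)$.

The second lemma concerns a single design point, so we drop the index $i$. Let $v\in\mathcal P$ with $\bar v(\tau)>0$, let $g$ be bounded, and let $Y$ have density $\pi$. For $p\in\mathcal P$, put
$$B_p=p-\bar p\lambda,\qquad B=\pi-\bar\pi\lambda,\qquad \Delta(p)=\min(\ell,\ell^2/s)\quad\text{with }\ell=\int|\pi-p|,$$
where $\Delta(p)=\ell$ if $s=0$. Also put $F^*=|g(Y)|\mathbf 1_{\{Y\le\tau\}}+2\Phi(Y\wedge\tau)$.

Differentiation gives $\Phi'=\lambda Q|g|$. Hence $\Phi$ is nondecreasing and
$$Q|g|(y)+\int_0^y\varphi\lambda=2\Phi(y)-\Phi(0)\le2\Phi(y).\tag{6}$$

**Lemma 2.** *For every $p\in\mathcal P$:*

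*(i)* $\displaystyle\int(g-Qg)B=\int g(\pi-v)$;

*(ii)* $\displaystyle\int\varphi\min(|B|,|B-B_p|)\le\|g\|\,\|\pi-p\|+\sqrt{8\Delta(p)\,\mathbb EF^{*2}}$;

*(iii)* $\mathbb EF^{*2}\le290M\|g\|^2+8\Delta(v)\Phi(\tau)^2$.

We return to the sample and fix $p\in\{t,u\}$. For a pilot $v$, and for $q$ a candidate or a pilot, define
$$\mathcal E(q)=\|\pi-q\|_n^2+\frac Mn\sum_i\Delta_i(q_i),\qquad \Sigma_v=\|g\|_n^2+\frac1{nM}\sum_i\mathbb E_XF_i^{*2},\qquad J_v=\frac1n\sum_i\int\varphi_i|B_i| .$$
By the Cauchy–Schwarz inequality, $\mathcal E(q)\le\omega_s(\|\pi-q\|_n)$. The same inequality and Lemma 2(ii) give
$$\frac1n\sum_i\int\varphi_i\min(|B_i|,|B_i-B_{p_i}|)\le3\sqrt{\mathcal E(p)\Sigma_v},\qquad J_v\le3\sqrt{\mathcal E(v)\Sigma_v}.\tag{7}$$
For the second bound, we applied the lemma with $v$ in place of $p$ and used $B_v=0$.

By (6) and the monotonicity of $\Phi_i$,
$$\int\varphi_i\,|dN_i^v|\le F_i\le F_i^* .\tag{8}$$
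Moreover $F_i=F_i^*$ on $\{C_i>\tau\}$. Conditional independence and [A2] therefore give
$$c\big(\Sigma_v-\|g\|_n^2\big)\le\mathbb E_XW_v\le\Sigma_v .\tag{9}$$
For a pilot of level $k$ built from $q\in\{t,u\}$, we have $\lambda_i=q_i/(\bar q_i+a_i)$. Thus $\int\lambda_i^2\le M\int q_i/(\bar q_i+a_i)^2\le M/a_i$. By (3), and since $|g|\le M$,
$$\Phi_i(\tau)=\int|g_i|\lambda_i\le2^{-k}M/\varepsilon,\qquad F_i^*\le3M/\varepsilon .\tag{10}$$
The last bound also holds for $v=0$.

**Step 1: deviations.** Let $\theta_v$ be $\hat\theta_v$ with $w$ in place of $\hat w$. Let $R_v$ be the sum of the absolute deviations of the four statistics
$$\theta_v,\qquad c^{-2}V_{v,t},\qquad c^{-2}V_{v,u},\qquad\varepsilon W_v$$
from their conditional means. Up to an additive constant, each is an average of conditionally independent variables bounded by $3F_i^*/c^2$ in absolute value, by (8) and (10).

By Bernstein's inequality, with probability at least $1-2e^{-z}$, each deviation is at most
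$$\sqrt{\frac{18M\Sigma_vz}{c^4n}}+\frac{3Mz}{c^2\varepsilon n}\le\frac{c\varepsilon}{16}\Sigma_v+\frac{75Mz}{c^5\varepsilon n}.$$
Hence $\mathbb P_X\big(R_v>c\varepsilon\Sigma_v/4+bz/(6n)\big)\le8e^{-z}$.

Set $b_v=0$ for $v=0$, and let $U=\sup_v(R_v-c\varepsilon\Sigma_v/4-b_v)_+$. A union bound gives
$$\mathbb P_X\Big(U>\frac{bz}{6n}\Big)\le8e^{-z}\Big(1+2\sum_{k\ge0}(k+2)^{-6}\Big)\le19e^{-z}.$$
Integrating, $\mathbb E_Xe^{3nU/b}\le20$. We take $U(t,u)=3U$.

**Step 2: intervals with $2^{-k}\ge\eta$ are close to $\theta$.** Conditional independence gives $\mathbb E_X\,dN_i^v(y)=\bar G_i(y)B_i(y)\,dy$. Almost surely, $B_i$ vanishes almost everywhere on $\{y:\mathbb P(Y>y)=0\}$. On the rest of $[0,\tau]$, we have $|\bar G_iw-1|\le\eta/c$, because $\bar G_i\ge c$. Lemma 2(i) therefore gives $|\mathbb E_X\theta_v-\theta|\le\eta J_v/c$.

Since $Y_i$ has no atom, almost surely neither $\hat w$ nor $w$ jumps at an uncensored observation. So, by (8),
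$$|\hat\theta_v-\theta_v|\le\frac1n\sum_i\kappa_iF_i\le\frac\varepsilon2W_v+\zeta .$$
For every pilot, it follows that
$$|\hat\theta_v-\theta|\le\frac\eta cJ_v+|\theta_v-\mathbb E_X\theta_v|+\frac\varepsilon2W_v+\zeta .\tag{11}$$

For real numbers $B,B'$ and $\bar G\in[c,1]$,
$$\bar G\operatorname{sign}(B')B\ge c|B|-2\min(|B|,|B-B'|).$$
This is clear when the signs agree, and when they disagree the minimum equals $|B|$. With (7), we deduce the observable bound on the bias:
$$cJ_v\le\mathbb E_XV_{v,p}+6\sqrt{\mathcal E(p)\Sigma_v}.\tag{12}$$
This holds whichever of $t,u$ was used to build $v$. Also, by (9),
$$\frac\varepsilon2W_v\le\varepsilon W_v-\frac{c\varepsilon}2\Sigma_v+\varepsilon\|g\|_n^2+\varepsilon|W_v-\mathbb E_XW_v| .$$

Let $v$ have a level $k$ with $2^{-k}\ge\eta$. Inserting the last two bounds in (11) gives
$$|\hat\theta_v-\theta|\le r_v-b_v+R_v-\frac{c\varepsilon}2\Sigma_v+\frac{6\eta}{c^2}\sqrt{\mathcal E(p)\Sigma_v}+\varepsilon\|g\|_n^2+\zeta .$$
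The term with the square root is at most $c\varepsilon\Sigma_v/4+36\eta^2\mathcal E(p)/(c^5\varepsilon)$. By the definition of $U$,
$$|\hat\theta_v-\theta|\le r_v+r^*,\qquad r^*=\varepsilon\|g\|_n^2+\frac{36\eta^2}{c^5\varepsilon}\mathcal E(p)+\zeta+U .\tag{13}$$

**Step 3: one of these intervals is short.** Suppose $\gamma>0$. Choose $k$ with $\gamma\le2^{-k}<2\gamma$, and let $v$ be the pilot of level $k$ built from $p$. Note that $b_v\le KML_\gamma/n$.

We have $\int|p_i-v_i|\le a_i$ and $\|p_i-v_i\|^2\le Ma_i$. The function $\ell\mapsto\min(\ell,\ell^2/s)$ is nondecreasing, and is multiplied by at most $4$ when $\ell$ is doubled. So $\Delta_i(v_i)\le4\Delta_i(p_i)+4a_i$, and
$$\mathcal E(v)\le4\mathcal E(p)+\frac{6M}n\sum_ia_i=4\mathcal E(p)+6\cdot4^k\varepsilon^2\|g\|_n^2 .$$
Put $\Theta=\|g\|_n^2+4^{-k}\mathcal E(p)/\varepsilon^2$, so that $4^{-k}\mathcal E(v)\le6\varepsilon^2\Theta$. Lemma 2(iii) and (10) give
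$$\Sigma_v\le291\|g\|_n^2+8\cdot4^{-k}\mathcal E(v)/\varepsilon^2\le339\,\Theta .$$
Then (7) gives $2^{-k}J_v\le3\sqrt{6\cdot339}\,\varepsilon\Theta\le136\,\varepsilon\Theta$. Since $|\mathbb E_XV_{v,q}|\le J_v$ for both values of $q$,
$$r_v\le\frac{2^{1-k}}{c^2}J_v+\varepsilon\Sigma_v+R_v+b_v\le\frac{950\,\varepsilon}{c^2}\Theta+U+2b_v .\tag{14}$$

**Step 4: conclusion.** If $z'$ is the projection of a real number $z$ on a closed interval $I$, then
$$|z'-\theta|\le\max\big(|z-\theta|,\operatorname{dist}(\theta,I)\big).\tag{15}$$
Indeed, the interval centred at $\theta$ with this radius contains $z$ and meets $I$, so it contains $z'$.

Suppose $\gamma>0$. Just after the projection on the interval of Step 3, the error is at most $2r_v+r^*$, by (13). All later intervals also satisfy (13), so by (15) this bound persists until the end. With (14), we get
$$|\hat\theta(t,u)-\theta|\le\frac{1901\,\varepsilon}{c^2}\|g\|_n^2+K\gamma^2\mathcal E(p)+4b_v+\zeta+3U .$$
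This is the announced bound, since $1901\varepsilon/c^2\le1/8$.

Suppose $\gamma=0$, so that $\eta=0$. Then (13) holds at every level. For $v=0$ we have $\Phi_i=0$, hence $\Sigma_0\le2\|g\|_n^2$. By (9) and (11),
$$|\hat\theta_0-\theta|\le R_0+\frac\varepsilon2\Sigma_0+\zeta\le2\varepsilon\|g\|_n^2+\zeta+U .$$
By (15), the same bound holds for $\hat\theta(t,u)$. ∎

### 6.4. Proof of Lemma 1

Take $i=1$. Let $y_c=\tau\wedge\inf\{y:\bar G_*(y)\le c\}$. Since $\bar G_*\le e^{-\Lambda_*}$ and the jumps of $\Lambda_*$ are at most $1$,
$$\Lambda_*([0,y_c])\le A_c:=1+\log(1/c).$$
For $y_c<y\le\tau$, we have $\bar G_*(y)\le\bar G_*(y_c)\le c$, and so
$$|\bar G_n(y)\vee c-\bar G_*(y)\vee c|\le|\bar G_n(y_c)-\bar G_*(y_c)| .$$
Thus $\kappa_1\le c^{-2}\sup_{I}|\bar G_n-\bar G_*|$, where $I=[0,y_c]\cap[0,Z_1)$.

Let $N^c$ count the censored observations among $i\ge2$, and let $R(z)=\#\{i\ge2:Z_i\ge z\}$. On $I$, $\bar G_n$ is the product integral associated with $d\Lambda_n=dN^c/(R+1)$. Duhamel's equation (Andersen et al., 1993, Section II.6) reads
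$$\bar G_n(y)-\bar G_*(y)=-\int_{[0,y]}\bar G_n(z-)\prod_{(z,y]}(1-d\Lambda_*)\ (\Lambda_n-\Lambda_*)(dz).$$
The integrand is a product of two monotone functions with values in $[0,1]$, so its variation is at most $2$. Integration by parts gives $\sup_I|\bar G_n-\bar G_*|\le3\sup_I|\Lambda_n-\Lambda_*|$.

In the filtration generated by the censored and uncensored counting processes of the observations $i\ge2$, the process $\mathcal N=N^c-\int_0^\cdot R\,d\Lambda_*$ is a martingale with predictable variation $\int_0^\cdot R(z)(1-\Lambda_*(\{z\}))\Lambda_*(dz)$ (ibid., Chapter II). This needs no independence between $Y$ and $C$, because $\Lambda_*$ is defined as the hazard of observed censoring. On $I$,
$$d(\Lambda_n-\Lambda_*)=\frac{d\mathcal N}{R+1}-\frac{d\Lambda_*}{R+1}.$$
Condition on $Z_1$. Doob's inequality for the first term and the Cauchy–Schwarz inequality for the second give
$$\mathbb E\Big[\sup_I|\Lambda_n-\Lambda_*|^2\,\Big|\,Z_1\Big]\le(8+2A_c)\int_{[0,y_c]}\mathbf 1_{\{z<Z_1\}}\,\mathbb E\Big[\frac1{R(z)+1}\Big]\Lambda_*(dz).$$
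As $R(z)$ is binomial, $\mathbb E[1/(R(z)+1)]\le1/(n\mathbb P(Z\ge z))$. Integrating over $Z_1$, we conclude that $\mathbb E\kappa_1^2\le9c^{-4}(8+2A_c)A_c/n$. ∎

### 6.5. Proof of Lemma 2

(i) Let $T(y)=\int_y^\tau gv$. Since $(\bar\pi/\bar v)'=-B/\bar v$, integration by parts gives
$$\int(Qg)B=-\int T\,(\bar\pi/\bar v)'=\int gv-\int g\lambda\bar\pi .$$
Subtract this from $\int gB=\int g\pi-\int g\lambda\bar\pi$.

(ii) Let $\ell=\int|\pi-p|\le2$. We may assume $\ell>0$. Let $y_0$ be the largest $y\in[0,\tau]$ with $\bar\pi(y)\ge\ell/2$.

On $[0,y_0]$, use $|B-B_p|\le|\pi-p|+\ell\lambda$, the bound $Q|g|\le\Phi(y_0)$, and (6). This gives
$$\int_0^{y_0}\varphi|B-B_p|\le\|g\|\,\|\pi-p\|+3\ell\,\Phi(y_0).$$
Since $\Phi$ is nondecreasing,
$$\mathbb EF^{*2}\ge4\Phi(y_0)^2\bar\pi(y_0)\ge4\Phi(y_0)^2\max(s,\ell/2).$$
Hence $\ell\,\Phi(y_0)\le\sqrt{\Delta(p)\mathbb EF^{*2}/2}$.

If $y_0<\tau$, then $\bar\pi(y_0)=\ell/2\ge s$, so $\Delta(p)=\ell$. By Fubini's theorem and (6),
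$$\int_{y_0}^\tau\varphi|B|\le\int_{y_0}^\tau\varphi(\pi+\bar\pi\lambda)\le\mathbb E\big[F^*\mathbf 1_{\{Y>y_0\}}\big]\le\sqrt{\Delta(p)\mathbb EF^{*2}/2}.$$
Adding the two parts proves (ii).

(iii) Let $\|f\|_v^2=\int f^2v$ and $T(y)=\int_y^\tau|g|v$. Integration by parts gives
$$\|Q|g|\|_v^2=\int T^2\,(1/\bar v)'\le2\int|g|\,(Q|g|)\,v,$$
whence Hardy's inequality $\|Q|g|\|_v\le2\|g\|_v$. Put
$$\Upsilon=\Phi(0)^2+\int\bar v\,(\Phi^2)'=\|\Phi\|_v^2+\bar v(\tau)\Phi(\tau)^2 .$$
Since $\bar v\,\Phi'=v\,Q|g|$ and $\Phi(0)\le\|g\|_v$, we have $\Upsilon\le\|g\|_v^2+4\|g\|_v\sqrt\Upsilon$. Thus $\Upsilon\le(2+\sqrt5)^2\|g\|_v^2\le18M\|g\|^2$.

With $\ell=\int|\pi-v|$, we have $\bar\pi-2\bar v\le\min(\ell,2\ell-s)\le\Delta(v)$ on $[0,\tau]$. Therefore
$$\mathbb E\,\Phi(Y\wedge\tau)^2=\Phi(0)^2+\int\bar\pi\,(\Phi^2)'\le2\Upsilon+\Delta(v)\Phi(\tau)^2 .$$
We conclude with $\mathbb EF^{*2}\le2M\|g\|^2+8\,\mathbb E\,\Phi(Y\wedge\tau)^2$. ∎

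### 6.6. Proof of Theorem 2

We use the notation of Section 5. Let $S$ be spanned by the indicators of $H_0,\dots,H_3$, viewed as functions constant in $x$.

*First law.* Let $(Y,C)$ have law $P_0$, independently of $X$. This law belongs to $\mathcal L(\gamma,s)$, and $d(\pi,S)=0$. Call $\mathcal R_0$ the risk of $\hat\pi$ under it.

*Second family.* Divide $[0,1]$ into $N$ equal cells and give each cell a sign $\xi$. Given $X$ in a cell of sign $\xi$, let $(Y,C)$ have law $P_\xi$.

For any choice of signs, $\bar G_*=1$ on $[0,\tau/2)$, and on $[\tau/2,\tau]$ it is a weighted average of $\frac34(1+\beta)$ and $\frac34(1-\beta)$. Thus $\eta\le3\beta/2\le\gamma$, and the law belongs to $\mathcal L(\gamma,s)$. By (4), $d(\pi,S)\le d$. Call $\mathcal R_1$ the risk averaged over independent uniform signs.

The supremum in the theorem is at least $(\mathcal R_0+\mathcal R_1-d^2)/2$.

Let $\Omega_N$ be the event that the $X_i$ fall in distinct cells. Its probability tends to $1$ as $N\to\infty$. Given the covariates, on $\Omega_N$, the triples $(\xi_i,Z_i,\delta_i)$ are i.i.d. in the second experiment. By Section 5, the data then have the same law in the two experiments.

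On $H_3$, where $\pi_+=\pi_-$, the two losses add up to at least $\frac12\int_{H_3}(\pi_0-\pi_+)^2$. On $H_1\cup H_2$, the posterior risk at $X_i$ in the second experiment is at least $d^2(1-\hat\xi_i^2)$, where $\hat\xi_i=\mathbb E(\xi_i\mid Z_i,\delta_i)$. By (4),
$$\mathcal R_0+\mathcal R_1\ge\mathbb P(\Omega_N)\Big[\frac{M\tau\beta^2d^2}{288\,\sigma}+d^2\big(1-\mathbb E\hat\xi_1^2\big)\Big].$$

If $Z_1\in H_0$, then $\hat\xi_1=0$. Otherwise, which has probability $4\sigma$, the likelihood of $\xi$ is proportional to $(1+\xi x_1)(1+\xi x_2)$ with $|x_1|\le3\beta\le1/2$ and $|x_2|\le a/\sigma\le1/2$. For uncensored observations this is read from the table. For a censored one, $x_1=-3\beta$ and $x_2=-a/(3\sigma)$. Hence
$$|\hat\xi_1|=\frac{|x_1+x_2|}{1+x_1x_2}\le|x_1|+|x_2|,\qquad\mathbb E\hat\xi_1^2\le4\sigma\Big(3\beta+\frac a\sigma\Big)^2\le72\sigma\beta^2+\frac{\tau d^2}\sigma .$$

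Letting $N\to\infty$, the supremum is at least
$$\frac{\beta^2d^2}{2\sigma}\Big(\frac{M\tau}{288}-72\sigma^2-\frac{\tau d^2}{\beta^2}\Big)\ge\frac{\beta^2M\tau d^2}{1152\,\sigma},$$
because $72\sigma^2+\tau d^2/\beta^2\le108/200^2\le M\tau/576$. Finally,
$$\omega_s(d)=d^2+\frac{M\tau d^2}\sigma\le\frac{801}{800}\,\frac{M\tau d^2}\sigma,$$
and $\beta=\gamma/6$ gives the result. ∎

### 6.7. Proof of Corollaries 1, 2 and 3

*Corollary 1.* Here $\eta=0$. The candidates vanish outside $A$, so $\langle t-u,\pi\rangle_n=\langle t-u,\pi\mathbf 1_A\rangle_n$. For $\gamma=0$, the proof of Proposition 2 uses the bound on $\pi$ only to obtain $\Sigma_0\le2\|g\|_n^2$, for which a bound on $A$ is enough. Sections 6.1 and 6.2 then apply with $\gamma=0$ and with $\pi\mathbf 1_A$ in place of $\pi$.

*Corollary 2.* Take $\gamma=0$ if $\eta=0$, and $\gamma=1$ otherwise. By Theorem 1, the risk is at most a constant, independent of $n$, times $\min_m\{d^2(\pi,S_m)+2^{m_1+m_2}/n\}$.

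Lemma 4 of Brunel et al. (2007) states that, for $r>\alpha_l-1$, $l=1,2$, the distance from $\pi$ to $S_m$ in $L^2([0,1]\times[0,\tau])$ is $O(2^{-m_1\alpha_1}+2^{-m_2\alpha_2})$. As the design density is bounded, the same bound holds for $d(\pi,S_m)$. It remains to take for $2^{m_l}$ the largest power of two not exceeding $n^{\bar\alpha/(\alpha_l(2\bar\alpha+2))}$.

*Corollary 3.* The upper bounds follow from Theorem 1 with the single model $S$, since $\omega_s(d)\le2M\tau d^2/s$ for $s>0$.

For the lower bound, apply Theorem 2 with $\sqrt\tau\,d=\min(s,\gamma/200)$, so that $\omega_s(d)\ge M\tau d^2/s$. Any admissible $C_0$ must satisfy $(C_0-1)d^2\ge\gamma^2\omega_s(d)/42000$, which is the claim. Lastly, $\mathcal L(\gamma,0)$ contains every $\mathcal L(\gamma,s)$, so letting $s\to0$ gives $C^*(\gamma,0)=\infty$. ∎
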